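# Sharp Thresholds for the Convergence of Optimization-Based Bound Tightening in Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article develops a convergence theory for optimization-based bound tightening (OBBT) with quadratic convex (QC) relaxations of AC optimal power flow. We prove that OBBT, started from the original limits, solves the AC power flow equations on networks of arbitrary topology when these limits are small enough. On lossless $n$-bus networks with fixed voltage magnitudes, the largest admissible angle limit is $\Theta(1/\log n)$ for the standard QC relaxations. Two linear cuts per branch raise it to $\Theta(1/\sqrt{\log n})$, which no choice of convex envelopes can improve. With an objective cutoff, we give an explicit condition for convergence to the global optimum without branching. Near a nondegenerate optimum of a lossy network with fixed voltage magnitudes, we find the exact behavior. It is governed by one explicit trace $\tau$: the optimality gap decays at rate $\tau$ if $\tau<1$ and never closes if $\tau>1$. The obstruction persists when voltage magnitudes vary.

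## Nomenclature

**Sets and parameters**

- $\mathcal N,\mathcal E,A$ – buses, branches and incidence matrix of a connected network, with $n=|\mathcal N|\ge2$
- $Y_e=g_e-\mathrm ib_e$ – admittance of branch $e=(i,j)$, with $b_e>0$ and $g_e\ge0$
- $D_i=\sum_{e\ni i}b_e$ and $L=AbA^T$ – weighted degree and Laplacian
- $X$ – box of voltage and angle limits, with voltages positive and angles in $[-\pi/2,\pi/2]$

**Continuous variables**

- $x=(v_i,\theta_e)$ – voltage magnitudes and phase angle differences
- $z=(w_i,W_e)$ – lifted voltage products
- $p_i+\mathrm iq_i$ and $S_{ij}$ – net injections and branch flows

**Notation.** A variable $x_j$ with bounds $[l_j,u_j]$ has width $h_j=u_j-l_j$, and $\sigma_j=(x_j-l_j)(u_j-x_j)$. For $e=(i,j)$ we put $H_e=h_i+h_j+h_e$. The size of a box $B$ is given by $\|B\|^2=\sum_eb_eh_e^2+\sum_iD_ih_i^2$. Vectors such as $b$ and $D$ also denote diagonal matrices. For a matrix, $|\cdot|$ is the entrywise absolute value and $\|\cdot\|$ is the spectral norm.

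## 1 Introduction

The AC optimal power flow (AC-OPF) problem is strongly NP-hard, even on lossless networks with fixed voltage magnitudes [4]. Yet a simple loop often solves it. One minimizes and maximizes each voltage magnitude and angle difference over a convex relaxation, rebuilds the relaxation from the new bounds, and repeats. Sundar et al. [18] ran this OBBT loop with an objective cutoff and three versions of the QC relaxation [12]. Without branching, they obtained gaps below 1% on 52 of 57 benchmark networks. This raises two questions: when does the loop converge, and how far can better envelopes take it?

Related work falls into three groups: (i) computational studies on power networks [1, 7, 10, 18]; (ii) descriptions of the limit of bound tightening, for linear propagation [3] and for special classes of nonconvex objectives [5, 6]; and (iii) analyses of the cluster effect in branch-and-bound, which compare relaxation error with the smallest eigenvalue of the Hessian [8, 19]. To our knowledge, none of these gives a convergence guarantee for OBBT on general meshed networks, or its exact rate.

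We use two ideas. The first concerns how envelope errors spread. Each bound is attained at a different relaxed point, so errors add in absolute value, as in interval Newton methods [16]. The matrix that carries them is the cutset projection, familiar from synchronization theory [13]. Its absolute value has small norm on every graph, by the localization theorem for electrical flows of Schild, Rao and Srivastava [17], made sharp by Gurel-Gurevich, Nachmias and Sachdeva [11]. The second idea concerns the cutoff, which lets each variable use the relaxation error of the whole network. This is why a trace, and not an eigenvalue, decides convergence. We show the following.

1. Under an a priori condition, OBBT with any of the three relaxations in [18] converges geometrically to the power flow solution or proves that none exists (Theorem 1). With two more cuts per branch, a further explicit condition gives convergence to the global optimum of lossless fixed-voltage AC-OPF (Theorem 2).
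2. The resulting angle thresholds, $1/\log n$ and $1/\sqrt{\log n}$, are both of the correct order (Theorem 3).
3. For fixed voltage magnitudes, an explicit trace is the exact local rate of the optimality gap (Theorem 4). In the full model, a trace above one prevents every choice of envelopes from closing the gap (Theorem 5).

## 2 QC Relaxations and Bound Tightening

This section states the problem, the relaxations and the algorithm.

### 2.1 AC Optimal Power Flow

As in the formulation of [18], we omit shunts and transformers. We take one cost function per bus, with $c_{2i}\ge0$.

**Model 1 (AC-OPF).** Minimize $f=\sum_i(c_{2i}p_i^2+c_{1i}p_i+c_{0i})$ subject to

$$p_i+\mathrm iq_i=\sum_jS_{ij},\qquad S_{ij}=\overline{Y_e}\,(w_i-W_e),\qquad S_{ji}=\overline{Y_e}\,(w_j-\overline{W_e}),\tag{1a}$$

$$\theta\in\operatorname{range}A^T,\qquad x\in X,\qquad p_i,q_i\text{ in given intervals},\qquad |S_{ij}|^2\le (s^u_{ij})^2,\tag{1b}$$

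and to $z=F(x)$, which stands for $w_i=v_i^2$ and $W_e=v_iv_je^{\mathrm i\theta_e}$.

By (1a), we regard $p,q,S$ and $f$ as functions of $z$.

### 2.2 Box Relaxations

A *box relaxation* assigns to each box $B\subseteq X$ a compact convex set $\mathcal R(B)$ of pairs $(x,z)$ with $x\in B$. This set must contain the graph of $F$ over $B$. Any system of bus and branch envelopes is a box relaxation. The strongest one, HULL, is the convex hull of the graph.

The three QC relaxations of [18] use auxiliary variables $cs,sn$ on each branch. Let $\theta\in[l,u]$ and $\theta^m=\max(|l|,|u|)$. Let $\bar c,\bar s$ be the secants of cosine and sine over $[l,u]$. All three relaxations impose

$$\bar c(\theta)\le cs\le1-\frac{1-\cos\theta^m}{(\theta^m)^2}\theta^2,\tag{2a}$$

$$\Big|sn-\theta\cos\tfrac{\theta^m}2\Big|\le\sin\tfrac{\theta^m}2-\tfrac{\theta^m}2\cos\tfrac{\theta^m}2,\tag{2b}$$

$$sn\ge\bar s(\theta)\ \text{ if }l\ge0,\qquad sn\le\bar s(\theta)\ \text{ if }u\le0,\tag{2c}$$

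$$cs\in\cos([l,u]),\qquad sn\in[\sin l,\sin u],\qquad0\le w_i-v_i^2\le\sigma_i,\tag{2d}$$

$$|W_e|^2\le w_iw_j.\tag{2e}$$

Constraint (2e) is equivalent to the current constraints of [18]. There are also two lifted nonlinear cuts per branch. We need their form only for fixed voltage magnitudes, where they read

$$cs\cos\tfrac{u+l}2+sn\sin\tfrac{u+l}2\ge\cos\tfrac{u-l}2.\tag{2f}$$

The three versions differ in how they relax $W_e=v_iv_j(cs+\mathrm i\,sn)$.

- QC-RM applies McCormick envelopes recursively.
- QC-LM uses the convex hull of each of the two trilinear terms.
- QC-TLM also makes these two hulls agree on $v_iv_j$.

They coincide when voltage magnitudes are fixed.

Put $E_e=|W_e-v_iv_j(cs+\mathrm i\,sn)|+\sigma_i+\sigma_j$. A McCormick envelope errs by at most the product of the two widths. A point of a trilinear hull is an expectation over a random vertex, whose coordinates have variances $\sigma$. Hence

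$$E_e=O(H_e^2)\ \text{ for all three},\qquad E_e=O(\sigma_i+\sigma_j+\sigma_{cs}+\sigma_{sn})\ \text{ for LM and TLM}.\tag3$$

By (2d) and (2e), $cs^2+sn^2\le1+O(E_e)$. Also

$$1-\bar c^2-\bar s^2=\sigma_e|e^{\mathrm iu}-e^{\mathrm il}|^2/h_e^2\le\sigma_e .$$

Therefore, when $l\ge0$,

$$2\bar c\,(cs-\bar c)+2\bar s\,(sn-\bar s)\le\sigma_e+O(E_e),\tag4$$

and both terms on the left are nonnegative. The constants in (3) and (4) depend only on upper and positive lower bounds for $v$. Each secant differs from its function by at most $\sigma_e/2$.

Finally, QC$^+$ denotes any of the three relaxations together with the two supporting lines parallel to the sine secant:

$$\min_{t\in[l,u]}(\sin t-a_et)\le sn-a_e\theta\le\max_{t\in[l,u]}(\sin t-a_et),\qquad a_e=\frac{\sin u-\sin l}{u-l}.\tag5$$

The extrema occur at the endpoints or at $\pm\arccos a_e$. Tangent cuts of this general kind are known; see [15]. Formulas for $l=u$ are read by continuity.

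### 2.3 The OBBT Algorithm

Let $\Omega(B)$ be the set of points of $\mathcal R(B)$ that satisfy (1a) and (1b). OBBT starts from $B^0=X$. It takes $B^{k+1}$ to be the smallest box containing the projection of $\Omega(B^k)$ onto $x$, and it reports infeasibility if $\Omega(B^k)$ is empty.

GO-OBBT adds the cutoff $f\le f^*$ to $\Omega$, where $f^*$ is the cost of a feasible point $x^*$. Then $x^*\in B^k$ for all $k$, and we put $\operatorname{gap}_k=f^*-\min_{\Omega(B^k)}f$.

## 3 Convergence from the Original Limits

### 3.1 Theoretical Properties of OBBT

Suppose that $|\theta_e|\le\gamma$ and $|v_i-1|\le\nu$ on $X$, and let $\chi=\max_eg_e/b_e$. Fix a slack bus $0$ and a nonempty set $\mathcal V$ of voltage-controlled buses. The *set-points* are $p_i$ for $i\ne0$, $v_i$ for $i\in\mathcal V$, and $q_i$ for $i\notin\mathcal V$. Let $\Delta<\infty$ be the largest width of their intervals, so that $\Delta=0$ is a power flow problem.

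For nonempty $U\subseteq\mathcal N$, put

$$\lambda_U=\min\{y^TLy/y^TDy:\ y\ne0,\ y=0\text{ on }U\},$$

with $\lambda_{\mathcal N}=\infty$ and $\lambda_0=\lambda_{\{0\}}$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If*

$$(\gamma+\nu+\chi)\Big(\ln n+\frac1{\lambda_{\mathcal V}}\Big)+\frac{\chi(\gamma+\nu)\ln n}{\sqrt{\lambda_0}}\le c,\tag6$$

*then OBBT with QC-RM, QC-LM or QC-TLM satisfies*

$$\|B^{k+1}\|\le\tfrac12\|B^k\|+M\Delta,$$

*where $M$ depends only on the network. If $\Delta=0$, either the boxes converge to the unique feasible point, or infeasibility is reported after finitely many rounds.*

*Proof.* See Sec. 3.2. ∎

The quantity $1/\lambda_{\mathcal V}$ stays bounded as the network grows, provided that degrees, susceptance ratios and distances to $\mathcal V$ do. The last term of (6) vanishes on lossless networks.

The next result has explicit constants and includes the objective. Let the network be lossless with $v\equiv1$. We say that prices $\pi\in\mathbb R^{\mathcal N}$ *support* a feasible point $x^*$ if both of the following hold:

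- $p^*$ minimizes $f-\pi^Tp$ over the injection intervals;
- $\theta^*$ minimizes $\sum_eb_e(\pi_i-\pi_j)\cos(\theta_e^*)\,\theta_e$ over $\operatorname{range}A^T$ within the angle limits.

These are the KKT conditions when thermal limits are written as angle limits and no reactive limit binds. Put $\alpha_i=1/c_{2i}$ if $p_i$ is not fixed, and $\alpha_i=0$ otherwise. Let $R_{ij}$ be the effective resistance for the conductances $b$, and define

$$\bar\pi=\max_{(i,j)\in\mathcal E}|\pi_i-\pi_j|,\qquad\Gamma=\frac{\sum_{i<j}\alpha_i\alpha_jR_{ij}}{\sum_i\alpha_i},$$

with $\Gamma=0$ if $\alpha=0$.

**Theorem 2.** *Let the network be lossless with $v\equiv1$ and $\gamma<\pi/2$. Use QC$^+$ or HULL.*

*(a) If $p_i$ is fixed for all $i\neq0$, then OBBT satisfies $\|B^{k+1}\|\le\frac12(\sec\gamma-1)\ln n\;\|B^k\|$.*

*(b) If $\pi$ supports $x^*$ and $c_{2i}>0$ whenever $p_i$ is not fixed, then GO-OBBT satisfies*

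$$\|B^{k+1}\|\le\Big(\tfrac12(\sec\gamma-1)\ln n+2\sec\gamma\sqrt{\gamma\bar\pi\Gamma}\Big)\|B^k\|.$$

*If this factor is below one, then $x^*$ is the unique global optimum and $\operatorname{gap}_k\to0$.*

*Proof.* See Sec. 3.2. ∎

For angle limits of $\pm30^\circ$, the factor in (a) is below one on every network with at most 400,000 buses, whatever its topology and susceptances. The dependence on $n$ nevertheless cannot be removed.

**Theorem 3.** *For all sufficiently large $n$ there is a lossless network with at most $n$ buses, with $b\equiv1$ and $v\equiv1$, on which the following hold. In each case the active injections are fixed at suitable values, all angle limits are $[-\gamma,\gamma]$, and there is exactly one feasible point.*

*(a) For $\gamma=17/\sqrt{\ln n}$, OBBT moves no bound, whichever box relaxation is used.*

*(b) For $\gamma=120/\ln n$, every angle interval produced by OBBT with QC-RM, QC-LM or QC-TLM contains $[\gamma-\gamma^2/2,\gamma]$.*

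*Proof.* See Sec. 3.3. ∎

Consider lossless power flow problems with $v\equiv1$, at most $n$ buses, and angle limits inside $[-\gamma,\gamma]$. Let $\gamma^*(n)$ be the supremum of the $\gamma$ for which OBBT always shrinks to a point or reports infeasibility. Theorems 1–3 give:

**Corollary 1.** *For QC-RM, QC-LM and QC-TLM, $\gamma^*(n)=\Theta(1/\log n)$. For QC$^+$ and HULL, $\gamma^*(n)=\Theta(1/\sqrt{\log n})$. No box relaxation attains a larger order.*

### 3.2 Proof of Theorem 1 and Theorem 2

Here all $O(\cdot)$ constants are absolute, and $\varepsilon=\gamma+\nu$. We need one lemma on the size of envelope errors and one on their propagation.

**Lemma 1.** *If $\varepsilon\le1/2$, then every point of any of the three QC relaxations satisfies*

$$|w_i-v_i^2|+|w_j-v_j^2|+|W_e-v_iv_je^{\mathrm i\theta_e}|=O(\varepsilon H_e).$$

Let $G_U$ be the inverse of $L$ with the rows and columns in $U$ deleted, padded with zeros. It is entrywise nonnegative, and $\|D^{1/2}G_UD^{1/2}\|=1/\lambda_U$. The cutset projection is

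$$\Pi=b^{1/2}A^TL^+Ab^{1/2}=b^{1/2}A^TG_0Ab^{1/2}.$$

**Lemma 2.** *On any connected weighted multigraph with $n$ vertices:*

*(a) (Gurel-Gurevich, Nachmias and Sachdeva [11]) $\big\||\Pi|\big\|\le2\ln n$;*

*(b) $\big\||b^{1/2}A^TG_0D^{1/2}|\big\|\le4\ln n/\sqrt{\lambda_0}$.*

*Theorem 1.* Take $c\le1/4$, so that $\varepsilon,\chi\le1/2$. Choose any two points of $\Omega(B^k)$, and let the prefix $\delta$ denote their difference. The derivatives of $F$ on $X$ are within $O(\varepsilon)$ of their values at $v=1$, $\theta=0$. Lemma 1 therefore gives

$$\delta w_i=2\delta v_i+O(\varepsilon H_e),\qquad\delta W_e=\delta v_i+\delta v_j+\mathrm i\,\delta\theta_e+O(\varepsilon H_e).$$

Put $s_i=\sum_{e\ni i}b_eH_e$. By the Cauchy–Schwarz inequality,

$$\|D^{-1/2}s\|^2\le2\|b^{1/2}H\|^2\le6\|B^k\|^2.$$

Substituting into (1a) yields

$$\delta q=L\,\delta v+m',\qquad\delta p=Ab(\delta\theta+\eta)+m,$$

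where $m_i'=O((\varepsilon+\chi)s_i)$, $\eta_e=O((\varepsilon+\chi)H_e)$ and $m_i=O(\chi\varepsilon s_i)$. The term $g_e(\delta v_i-\delta v_j)$ has opposite signs at the two ends of $e$, and has been absorbed into $\eta_e$.

Solve the first equation outside $\mathcal V$. Solve the second outside bus $0$, using $\delta\theta\in\operatorname{range}A^T$. Up to network-dependent multiples of $\Delta$, we obtain the entrywise bounds

$$|\delta v|\le O(\varepsilon+\chi)\,G_{\mathcal V}s,$$

$$b^{1/2}|\delta\theta|\le O(\varepsilon+\chi)\,|\Pi|\,b^{1/2}H+O(\chi\varepsilon)\,|b^{1/2}A^TG_0D^{1/2}|\,D^{-1/2}s.$$

The right-hand sides do not depend on the two points chosen, so they bound all the new widths at once. Take norms and apply Lemma 2. The coefficient of $\|B^k\|$ is then an absolute multiple of the left side of (6), and is at most $1/2$ for small $c$.

Let $\Delta=0$, and suppose that no $\Omega(B^k)$ is empty. The boxes shrink to a point $x$. By Lemma 1, points of $\Omega(B^k)$ converge to $(x,F(x))$, so $x$ is feasible. It is the only feasible point, since every feasible point lies in all the boxes.

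*Theorem 2.* Both relaxations satisfy (5) with $sn=\operatorname{Im}W_e$. Let $\zeta_e$ be the difference between the two bounds in (5). Since $a_e$ is the mean of cosine on $[l,u]$, we have $\zeta_e\le\frac12\int_l^u|\cos t-a_e|\,dt$. A mean absolute deviation is at most half the range, so

$$\zeta_e\le\tfrac14h_e\min\{1-\cos\gamma,\ \gamma h_e\}.\tag7$$

For two points of $\Omega(B^k)$, we have $\delta sn_e=a_e\delta\theta_e+\eta_e$ with $|\eta_e|\le\zeta_e$. Let $\hat L$ and $\hat\Pi$ correspond to the conductances $\hat b_e=a_eb_e\in[b_e\cos\gamma,b_e]$. Since $p=Ab\,sn$,

$$\hat b^{1/2}|\delta\theta|\le|\hat\Pi|\,\hat b^{-1/2}b\,\zeta+\hat b^{1/2}|A^T\hat L^+\delta p|.\tag8$$

In case (a), $\delta p=0$ because injections sum to zero. Lemma 2 gives $\|B^{k+1}\|\le2\ln n\sec\gamma\,\|b^{1/2}\zeta\|$, and (7) finishes the proof.

In case (b), (7) and Taylor's theorem give

$$|sn_e-\sin\theta_e^*-(\theta_e-\theta_e^*)\cos\theta_e^*|\le\gamma h_e^2.$$

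The second support condition then implies $\pi^T(p-p^*)\ge-\gamma\bar\pi\|B^k\|^2$. The first support condition and the cutoff give

$$\sum_ic_{2i}(p_i-p_i^*)^2\le f-f^*-\pi^T(p-p^*)\le\gamma\bar\pi\|B^k\|^2.$$

Let $y^i=\mathbf 1_i-\alpha/\sum_j\alpha_j$. Since $\delta p$ sums to zero, $\delta p=\sum_i\delta p_i\,y^i$. The Cauchy–Schwarz inequality gives

$$|A^T\hat L^+\delta p|_e\le2\sqrt{\gamma\bar\pi}\,\|B^k\|\,t_e,\qquad t_e^2=\sum_i\alpha_i(A^T\hat L^+y^i)_e^2 .$$

Now $\sum_e\hat b_et_e^2=\sum_i\alpha_i(y^i)^T\hat L^+y^i$. This is $\Gamma$ computed with the conductances $\hat b$, which is at most $\Gamma\sec\gamma$ by Rayleigh monotonicity. Substituting in (8) gives the stated factor.

If the factor is below one, the boxes shrink to $x^*$. They contain every feasible point of cost at most $f^*$, and the relaxed injections converge to $p^*$. ∎

#### 3.2.1 Proof of Lemma 1

Since $H_e\le4\varepsilon$, (3) gives $E_e=O(\varepsilon H_e)$. By (2d), $|cs-\cos\theta|\le\gamma h_e$. It remains to bound $|sn-\sin\theta|$.

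If $H_e\ge(\theta^m)^2$, then (2b) bounds it by $O((\theta^m)^3)=O(\gamma H_e)$.

Otherwise $h_e<\theta^m/2$, and by symmetry we may assume $l\ge\theta^m/2$. Then $\bar s\ge\sin(\theta^m/2)$, and (4) gives the bound $O(H_e^2/\theta^m)=O(\gamma H_e)$. ∎

#### 3.2.2 Proof of Lemma 2

(a) We reproduce the heat-kernel argument of [11], because Theorem 2 uses its constant. It suffices to bound $\xi^T|\Pi|\xi$ for a positive unit vector $\xi$. Define the probability vector $\mu_i=\frac12\sum_{e\ni i}\xi_e^2$ and the symmetric kernel $P_t=\exp(-t\mu^{-1}L)\mu^{-1}$. Then

$$P_{2t}=P_t\mu P_t,\qquad A^TL^+A=\int_0^\infty A^TP_tA\,dt.$$

Write $y$ for column $r$ of $P_t$. It is positive and satisfies $\sum_i\mu_iy_i=1$. The triangle inequality gives

$$\xi^T|\Pi|\xi\le2\sum_r\mu_r\int_0^\infty\Big(\sum_e\xi_e\sqrt{b_e}\,|y_i-y_j|\Big)^2dt.$$

The logarithmic mean is at most the arithmetic mean, and $\sum_e\xi_e^2(y_i+y_j)/2=1$. By the Cauchy–Schwarz inequality, the integrand is therefore at most

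$$\sum_eb_e(y_i-y_j)(\ln y_i-\ln y_j)=-\frac d{dt}\sum_i\mu_iy_i\ln y_i .$$

This integrates to $\ln(1/\mu_r)$, and $2\sum_r\mu_r\ln(1/\mu_r)\le2\ln n$.

(b) Join each $i\ne0$ to bus $0$ by a new edge of conductance $\lambda_0D_i$. Let $\tilde G$ be the grounded inverse for the enlarged graph. Then $b^{1/2}A^T\tilde G(\lambda_0D)^{1/2}$ is, apart from a zero column, a block of its cutset projection. Its absolute value thus has norm at most $2\ln n$. Moreover,

$$G_0D^{1/2}=\tilde GD^{1/2}\,(I+\lambda_0D^{1/2}G_0D^{1/2}).$$

The last factor is entrywise nonnegative and has norm $2$. ∎

### 3.3 Proof of Theorem 3

We need a graph in which each edge carries a circulation that is nearly a potential gradient.

**Lemma 3.** *For large $n$ there is a connected 7-regular bipartite graph on at most $n$ vertices, oriented from one side to the other, with the following property. For every edge $e$ and sign $\varsigma\in\{\pm1\}$ there are $y\in\ker A$ and $\hat y\in\operatorname{range}A^T$ such that $y_e=\hat y_e=1$ and, for all $e'\ne e$,*

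$$|y_{e'}|\le\tfrac25,\qquad0\le\varsigma(y_{e'}-\hat y_{e'})\le\frac6{\ln n}.$$

Use this graph, without reactive or thermal limits. Take $n$ so large that $\gamma\le1/2$ and $|\hat y_{e'}|\le1/2$. Two feasible points satisfy $\sum_e(\theta_e-\theta'_e)(\sin\theta_e-\sin\theta_e')=0$, so there is at most one.

(a) Let $p=0$, so that $\theta=0$ is feasible. On each branch use the coordinates

$$\big(sn/\sin\gamma,\ \ sn/\sin\gamma-\theta/\gamma\big).$$

The points of the sine curve at $\pm\gamma$ and $\pm\gamma/2$ become $\pm(1,0)$ and $\pm(\frac12+t,t)$, where $t=\frac12(\sec\frac\gamma2-1)\in[\gamma^2/16,1/4]$. Their convex hull contains $[-\frac25,\frac25]\times[-\frac t3,\frac t3]$, and $t/3\ge289/(48\ln n)>6/\ln n$.

With fixed voltages, HULL is a product over branches. Hence $\theta=\varsigma\gamma\hat y$ and $sn=\varsigma y\sin\gamma$ extend to a point of HULL. This point satisfies (1a) and (1b), and has $\theta_e=\varsigma\gamma$. Thus no bound moves.

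(b) Let $h=\gamma^2/2$ and $I=[\gamma-h,\gamma]$. Write $\theta^\circ$ for the midpoint of $I$, and $\bar c_I,\bar s_I$ for its secants. Fix $p=\bar s_I(\theta^\circ)A\mathbf 1$. The orientation puts $\mathbf 1$ in $\operatorname{range}A^T$, so the constant angle $\arcsin\bar s_I(\theta^\circ)$ is feasible.

For each $e$ and $\varsigma$, define branch by branch

$$\theta=\theta^\circ+\varsigma\tfrac h2\hat y,\qquad cs=\bar c_I(\theta),\qquad sn=\bar s_I\big(\theta^\circ+\varsigma\tfrac h2y\big).$$

This point satisfies (1a) and (1b), and $\theta_e$ is an endpoint of $I$. By induction on the rounds, it suffices to check (2a)–(2f) for every interval $[l,\gamma]$ with $-\gamma\le l\le\gamma-h$.

The chord point $(\theta,\bar c_I(\theta),\bar s_I(\theta))$ satisfies these constraints by convexity. Our point equals it on $e$. On any other branch $e'$, only $sn$ changes, and it increases by at most $(h/2)(6/\ln n)=\gamma^3/80$. Such an increase preserves (2c), (2f) and all lower bounds. Three constraints remain.

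- The upper bound in (2d) holds because $|y_{e'}|\le1$.
- The upper tangent in (2b) exceeds $\sin\theta\ge\bar s_I(\theta)$ by at least $\frac12\sin(\gamma/2)(\gamma/4)^2\ge\gamma^3/80$, since $\theta\ge3\gamma/4$.
- In (2e), $sn^2$ increases by at most $\gamma^4/40$. The chord point has slack $(1-\hat y_{e'}^2)\sin^2(h/2)\ge\frac34\sin^2(\gamma^2/4)>\gamma^4/40$. ∎

#### 3.3.1 Proof of Lemma 3

For odd $k\ge3$, Lazebnik and Ustimenko [14] construct an edge-transitive 7-regular bipartite graph with $2\cdot7^k$ vertices and girth at least $k+5$. Choose $k$ with $2\cdot7^k\le n<2\cdot7^{k+2}$, and take a connected component. The effective resistances of its edges are equal, and they sum to the number of vertices minus one. Their common value $R$ is thus below $2/7$.

Let $\iota\in\operatorname{range}A^T$ be the unit electrical flow from the tail of $e$ to its head. Then $\iota_e=R$, and $|\iota_{e'}|\le R$ by the maximum principle. So $y=(\mathbf 1_e-\iota)/(1-R)$ is a circulation with $y_e=1$ and $|y_{e'}|\le2/5$.

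Let $d$ be the distance from the tail of $e$ in the graph with $e$ deleted. Its value $N$ at the head is odd, and $N-1\ge k+3\ge\log_7n$. Consider the potentials

$$-\lfloor d/2\rfloor/\lfloor N/2\rfloor\qquad\text{and}\qquad-\lceil d/2\rceil/\lceil N/2\rceil .$$

Each has a gradient $\varphi$ with $\varphi_e=1$ and $|\varphi_{e'}|\le2/(N-1)$. Since $d$ is even at tails and odd at heads, $\varphi_{e'}\le0$ for the first potential and $\varphi_{e'}\ge0$ for the second.

Use the first if $\varsigma=1$ and the second otherwise, and put $\hat y=(\varphi-\iota)/(1-R)$. Then $\hat y_e=1$, and $y_{e'}-\hat y_{e'}=-\varphi_{e'}/(1-R)$ has the required sign. Its size is at most $\frac{14}5\ln7/\ln n<6/\ln n$. ∎

## 4 GO-OBBT near an Optimum

This section allows arbitrary losses and binding limits of every kind. No smallness condition is placed on the network.

### 4.1 Theoretical Properties of GO-OBBT

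Delete the fixed coordinates of $x$. Write (1b) as smooth constraints $\psi_a(x,z)\le0$ or $\psi_a(x,z)=0$, using a cycle basis for $\theta\in\operatorname{range}A^T$.

Let $x^*$ be a *nondegenerate* local minimizer with all $|\theta_e^*|<\pi/2$. This means that, after substituting $z=F(x)$, the active gradients are linearly independent, the active inequalities have positive multipliers, and the second-order sufficient condition holds. Let $\mathcal L=f+\sum_a\mu_a\psi_a$ be the Lagrangian, and let $T$ be the kernel of the active gradients. Put

$$Q(d)=\tfrac12d^T\nabla_x^2\big[\mathcal L(x,F(x))\big]_{x=x^*}d,\qquad\Lambda=\nabla_z\mathcal L(x^*,F(x^*)),\qquad\ell(x)=\Lambda\cdot F(x).$$

The form $Q$ is positive definite on $T$. For weights $\kappa\ge0$, let $K(d)=\sum_j\kappa_jd_j^2$. Restricting both forms to $T$, define

$$\tau(\kappa)=\operatorname{tr}\big[(Q+K)^{-1}K\big].\tag9$$

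We use two sets of weights, with all derivatives taken at $x^*$:

$$\kappa_j^{\rm H}=\tfrac12\max\{0,-\partial_j^2\ell\},\qquad\kappa_e^{\rm QC}=\tfrac12\max\{-\partial_e^2\ell,\ \tan\theta_e^*\,\partial_e\ell,\ -\cot\theta_e^*\,\partial_e\ell\}.\tag{10}$$

If $\theta_e^*=0$, we set $\kappa^{\rm QC}_e=\kappa_e^{\rm H}$. These quantities can all be computed from a local solution and its multipliers.

A *local start* of radius $\epsilon>0$ is the box $B^0=\{x\in X:\|x-x^*\|_\infty\le\epsilon\}$.

**Theorem 4.** *Let the voltage magnitudes be fixed. Put $\tau=\tau(\kappa^{\rm QC})$ for QC-RM, QC-LM and QC-TLM, and $\tau=\tau(\kappa^{\rm H})$ for HULL. From every sufficiently small local start, GO-OBBT behaves as follows.*

*(a) If $\tau<1$, then $(\operatorname{diam}B^k)^{1/k}\to\sqrt\tau$ and $(\operatorname{gap}_k)^{1/k}\to\tau$.*

*(b) If $\tau>1$, then $\inf_k\operatorname{gap}_k>0$.*

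*Proof.* See Sec. 4.2. ∎

**Theorem 5.** *Allow the voltage magnitudes to vary.*

*(a) If $\tau(\kappa^{\rm H})>1$, then $\inf_k\operatorname{gap}_k>0$ for every box relaxation. This holds from $B^0=X$ and from every local start.*

*(b) If $\dim T\le1$, then QC-LM and QC-TLM close the gap geometrically from every sufficiently small local start. If $T=\{0\}$, all three QC relaxations converge quadratically from such starts.*

*Proof.* See Sec. 4.2. ∎

If $k_1,k_2,\dots$ are the eigenvalues of $Q^{-1}K$ on $T$, then $\tau=\sum_ik_i/(1+k_i)$. Each term is below one, but the terms add. Many mildly nonconvex parts of a network can therefore stop GO-OBBT together, although none can do so alone. The factor $\cot\theta_e^*$ in (10) also shows that the standard envelopes can be especially weak on lightly loaded branches.

### 4.2 Proof of Theorem 4 and Theorem 5

The argument rests on two lemmas that hold for any smooth map $F$. Put

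$$r_j=\max\{d_j:\ d\in T,\ (Q+K)(d)\le1\}.$$

Expanding the trace gives $\tau(\kappa)=\sum_j\kappa_jr_j^2$. Constants may now depend on the instance.

**Lemma 4.** *Suppose that, for boxes $B\ni x^*$ of small diameter $h$, every $(x,z)\in\mathcal R(B)$ satisfies*

$$z-F(x)=O(h^2),\qquad\Lambda\cdot(z-F(x))\ge-\sum_j\kappa_j\sigma_j-O(h^3).\tag{11}$$

*If $\tau(\kappa)<1$, then from every sufficiently small local start*

$$\limsup_k(\operatorname{diam}B^k)^{1/k}\le\sqrt{\tau(\kappa)},\qquad\operatorname{gap}_k=O\big((\operatorname{diam}B^k)^2\big).$$

*If $T=\{0\}$, the first condition in (11) alone gives quadratic convergence.*

For $\rho>0$, let $I(\rho)$ be the box with sides $I_j(\rho)=[x_j^*-\rho r_j,\,x_j^*+\rho r_j]$. Put $\sigma_j^\rho=\max\{0,\rho^2r_j^2-(x_j-x_j^*)^2\}$.

**Lemma 5.** *Let $B^0$ be $X$ or a local start. Suppose that for small $\rho$ there are continuous maps $F_\rho$ such that, uniformly for $x-x^*=O(\rho)$:*

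*(i) $F_\rho(x)-F(x)=O(\rho^2)$ and $\Lambda\cdot(F_\rho(x)-F(x))=-\sum_j\kappa_j\sigma^\rho_j+O(\rho^3)$;*

*(ii) $(x,F_\rho(x))\in\mathcal R(B)$ whenever $x\in B$ and $I(\rho)\subseteq B\subseteq B^0$.*

*Then for every $\vartheta\in(0,1]$ with $\vartheta^2<\tau(\kappa)$ there is $c>0$ such that $\operatorname{diam}B^k\ge c\,\vartheta^k$ and $\operatorname{gap}_k\ge c\,\vartheta^{2k}$ for all $k$.*

When both lemmas apply with the same $\kappa$, the conclusions of Theorem 4 follow. For (a), let $\vartheta\uparrow\sqrt\tau$; if $\tau=0$, Lemma 4 suffices. For (b), take $\vartheta=1$. It remains to verify the hypotheses.

*Any box relaxation, with $\kappa^{\rm H}$.* For each $j$ with $\kappa_j^{\rm H}>0$ and $x_j\in I_j(\rho)$, replace $x_j$ by a random endpoint of $I_j(\rho)$ with mean $x_j$. Make these choices independently, and let $F_\rho(x)$ be the expected value of $F$. The variances are $\sigma_j^\rho$, so Taylor expansion gives (i). Convexity gives (ii). This proves Theorem 5(a).

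*HULL with fixed voltages.* Here $W_e$ is the expectation of $v_iv_je^{\mathrm i\Theta}$, for a random $\Theta\in[l,u]$ with mean $\theta_e$. The variance of $\Theta$ is at most $\sigma_e$, so Taylor expansion gives (11) with $\kappa^{\rm H}$. This proves Theorem 4 for HULL.

*QC with fixed voltages: condition (11).* Consider one branch, and put $\eta=cs+\mathrm i\,sn-e^{\mathrm i\theta}$. If $\theta^*=0$, then $\theta^m\le h$, and (2a) and (2b) give

$$-\sigma_e/2\le\operatorname{Re}\eta\le O(h^4),\qquad\operatorname{Im}\eta=O(h^3).\tag{12}$$

This gives the branch's contribution to (11), with weight $\kappa_e^{\rm H}$.

Otherwise assume $\theta^*>0$, by symmetry. By (4), $\eta=O(h^2)$. Up to $O(h^3)$, constraints (2a), (2c) and (2e) give

$$\operatorname{Re}\eta\ge-\tfrac12\sigma_e\cos\theta^*,\qquad\operatorname{Im}\eta\ge-\tfrac12\sigma_e\sin\theta^*,\qquad\operatorname{Re}(e^{-\mathrm i\theta^*}\eta)\le0.$$

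So $\eta$ lies within $O(h^3)$ of the triangle with vertices

$$-\tfrac12\sigma_ee^{\mathrm i\theta^*},\qquad\tfrac{\mathrm i}2\sigma_e\cot\theta^*\,e^{\mathrm i\theta^*},\qquad-\tfrac{\mathrm i}2\sigma_e\tan\theta^*\,e^{\mathrm i\theta^*}.\tag{13}$$

At these vertices, the branch's contribution to $\Lambda\cdot(z-F(x))$ is $\frac12\sigma_e$ times $\partial_e^2\ell$, $\cot\theta^*\,\partial_e\ell$ and $-\tan\theta^*\,\partial_e\ell$, respectively. The least contribution is $-\kappa_e^{\rm QC}\sigma_e$, which proves (11).

*QC with fixed voltages: conditions (i) and (ii).* On branches with $\theta^*=0$, use the random construction above. Now let $\theta^*>0$, and let $\bar c,\bar s$ be the secants over $I_e(\rho)$. Outside $I_e(\rho)$, use the exact point. Inside it, let $(cs,sn)$ be one of

$$(\bar c,\bar s),\qquad\big(\bar c,\sqrt{1-\bar c^2}\big),\qquad\big(\sqrt{1-\bar s^2},\bar s\big).$$

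These realize the vertices (13), with $\sigma^\rho_e$ in place of $\sigma_e$, up to $O(\rho^3)$. Choose the one that attains the maximum in (10). The resulting map is continuous and satisfies (i).

For (ii), let $[l,u]\supseteq I_e(\rho)$ lie in the local start. The first point is feasible by convexity. The other two lie on the unit arc over $I_e(\rho)$, so they satisfy (2d)–(2f). They dominate the first point in both coordinates, so they satisfy all lower bounds. The upper bound in (2b) is strict at the exact point with $\theta=\theta^m=\theta^*$, so it holds for small $\epsilon$.

Only the upper bound in (2a) remains. For the second point it follows from $\bar c\le\cos\theta$. For the third,

$$cs-\cos\theta=O(\sigma_e^\rho)=O(\rho)(u-\theta).$$

The bound exceeds $\cos\theta$ by

$$\theta^2\Big(\frac{1-\cos\theta}{\theta^2}-\frac{1-\cos u}{u^2}\Big).$$

This is at least a fixed positive multiple of $u-\theta$, because $(1-\cos t)/t^2$ has negative derivative at $\theta^*$. Hence (ii) holds for small $\rho$, and Theorem 4 is proved.

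*QC with variable voltages.* By (3), (4) and (12), $cs-\cos\theta$ and $sn-\sin\theta$ are $O(h^2)$. Thus $z-F(x)=O(h^2)$ for all three relaxations, which settles the case $T=\{0\}$.

The same estimates give $\sigma_{cs},\sigma_{sn}\le\sigma_e+O(h^3)$. For $\sigma_{cs}$ at $\theta^*=0$, this holds because the cosine range has width $O(h^2)$. For LM and TLM, (3) now gives $E_e=O(\sum_j\sigma_j+h^3)$. A second use of (4) and (12) gives

$$z-F(x)=O\Big(\sum_j\sigma_j+h^3\Big).$$

So (11) holds for some finite $\kappa$. If $\dim T\le1$, every finite $\kappa$ has $\tau(\kappa)<1$. This proves Theorem 5(b). ∎

#### 4.2.1 Proof of Lemma 4

Let $(x,z)\in\Omega(B)$ and $d=x-x^*$. Taylor expansion of the Lagrangian gives

$$f-f^*=Q(d)+\Lambda\cdot(z-F(x))+\sum_a\mu_a|\psi_a(x,z)|+O(h^3),\tag{14}$$

where the sum is over the active inequalities. Hence the gap is $O(h^2)$. Since $f\le f^*$ and these multipliers are positive, every active $\psi_a$ is $O(h^2)$. Linearizing the active constraints gives $d=d_T+O(h^2)$ with $d_T\in T$. If $T=\{0\}$, this is quadratic convergence.

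Let $\omega_j$ be the larger distance from $x_j^*$ to its two bounds, and let $\omega_j'$ be its value in the next round. Then $\sigma_j\le\omega_j^2-d_j^2$. So (11) and (14) give

$$(Q+K)(d_T)\le K(\omega)+O(h^3),$$

and therefore

$$\omega_j'\le r_j\sqrt{K(\omega)}+O(h^{3/2}).$$

For $t>0$, consider the norm $\sqrt{K(\omega)}+t\|\omega\|_\infty$. Since $K(r)=\tau(\kappa)$, one round multiplies this norm by at most

$$\sqrt{\tau(\kappa)}+t\|r\|_\infty+O\big((1+1/t)\sqrt h\big).$$

Choose $t$ and then $\epsilon$ so that this is below one. The boxes are nested, so they converge to $x^*$. The last term then tends to zero for every $t$, and letting $t\downarrow0$ gives the rate. ∎

#### 4.2.2 Proof of Lemma 5

Write $\tau=\tau(\kappa)$, and choose $\beta$ with $\vartheta<\beta<\sqrt\tau$. For each $j$ with $r_j>0$, let $d^j\in T$ attain $r_j$, and put $d=\pm\beta\rho\,d^j$.

We first correct $x^*+d$ to a relaxed feasible point. Let $\psi$ collect the active constraints, and let $N$ be a right inverse of the Jacobian of $\psi(x,F(x))$ at $x^*$. Consider the continuous map

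$$y\mapsto y-\psi(x,F_\rho(x)),\qquad x=x^*+d+Ny .$$

It sends the ball of radius $\rho$ into a ball of radius $O(\rho^2)$, both centered at zero. By Brouwer's theorem it has a fixed point. This gives $x=x^*+d+O(\rho^2)$ at which all active constraints hold with equality. The inactive constraints hold for small $\rho$. Call $(x,F_\rho(x))$ a *witness of scale $\rho$*.

By (i), the expansion (14), and the inequality $\sigma_j^\rho\ge\rho^2r_j^2-(x_j-x_j^*)^2$, every witness satisfies

$$f-f^*\le(Q+K)(d)-\tau\rho^2+O(\rho^3)\le-\tfrac12(\tau-\beta^2)\rho^2.\tag{15}$$

Let $\rho_k=\vartheta^k\rho_0$, with $\rho_0$ small. We claim that $B^k$ contains $I(\rho_k)$ and the $x$-coordinates of all witnesses of scales $\rho_k,\rho_{k+1},\dots$.

The claim holds for $k=0$, since $r_j=0$ whenever $x_j^*$ is at a limit of $X$. Suppose it holds for $k$. By (ii) and (15), all these witnesses lie in $\Omega(B^k)$, so they survive in $B^{k+1}$. Those of scale $\rho_k$ reach $x_j^*\pm\beta\rho_kr_j+O(\rho_k^2)$. Since $\beta>\vartheta$ and $x^*\in B^{k+1}$, we get $B^{k+1}\supseteq I(\rho_{k+1})$.

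The claim gives the bound on the diameter, and (15) gives the bound on the gap. ∎

## 5 A Worked Example

Take $N$ triangles $\{0,i,j\}$ that share bus $0$. Let the branches be lossless with $b\equiv1$ and $v\equiv1$. The only limits are $|\theta_{i0}|,|\theta_{j0}|\le\pi/6$ and $0\le\theta_{ij}\le\pi/6$. Bus $0$ has zero cost. With $t=0.1$, each triangle contributes the cost

$$p_i-p_j+(p_i-\sin t)^2+(p_j-\sin t)^2 .$$

On the feasible set, $p_i-p_j=\sin\theta_{i0}-\sin\theta_{j0}+2\sin\theta_{ij}\ge0$. So $\theta_{i0}=\theta_{j0}=t$ is the unique global optimum. The limit $\theta_{ij}\ge0$ has multiplier $2+\cos t$.

Each triangle contributes one direction to $T$, namely $d_{i0}=d_{j0}=d$ and $d_{ij}=0$. Along it $Q=2d^2\cos^2t$, so the optimum is nondegenerate. By (10), $K=\frac12d^2\sin t$ for HULL and $K=d^2/(2\sin t)$ for QC. Therefore

$$\tau(\kappa^{\rm QC})=\frac N{1+4\sin t\cos^2t}\approx0.717N,\qquad\tau(\kappa^{\rm H})=\frac{N\sin t}{\sin t+4\cos^2t}\approx0.0246N.$$

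From small local starts, the three QC relaxations close the gap for one triangle and fail for two, a five-bus network. HULL succeeds for up to 40 triangles. With 41 triangles, or 83 buses, no box relaxation closes the gap, even though the cutoff is the exact optimal cost.

## 6 Conclusion

This article identifies two mechanisms that decide whether bound tightening converges. Errors carried by the network equations are amplified only logarithmically in the lossless fixed-voltage model, which gives the sharp angle thresholds of Corollary 1. Errors carried by the objective cutoff add over the whole network, which gives the trace threshold $\tau=1$.

Several questions remain open. The constants in Theorem 3 settle only the asymptotic order. The loss term in (6) involves $\lambda_0$, which usually decreases with network size, and we do not know whether it is sharp. The case $\tau=1$ is not covered. For variable voltage magnitudes, Theorem 5 gives an obstruction and a sufficient condition, but not the exact rate.
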